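\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wrho}{\widehat{\rho}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

\title{Short High-Dimensional Time Series With Spatial Structure:\\ A Phase Transition for Estimating the Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
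The two-step method of Schweinberger, Babkin, and Ensor estimates the radius of a spatial vector autoregressive process by recovering individual edges, which requires a long record.
We ask how well the radius can be estimated from a short one.
We consider stationary first-order Gaussian processes with $k$ components on a regular grid, a transition matrix of norm at most $1/2$, and independent errors with unknown variances in $[1/2,1]$.
A known upper bound on the radius leaves each component at most $n$ possible neighbors.
An estimator must not exceed the true radius, and its loss is the sum of the squared coefficients that it cuts off, which is at most $k/4$.
With three time points, the minimax loss is $k^{1/2+o(1)}$ if $n/\log k\to0$ and $k^{1-o(1)}$ if $n/\log k\to\infty$.
Thus pooling across space can replace a long record when neighborhoods are smaller than $\log k$, and its polynomial benefit disappears when they are larger.
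With $N=k^{o(1)}$ transitions, the minimax loss is still $k^{1-o(1)}$ provided $n\geq(N\log k)^{80}$.
In the examples behind these lower bounds, all components are observed and the possible locations of the long edges are known. The long edges are concealed by the short ones.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the components of a vector autoregressive process have positions in space, estimation can be restricted to pairs of components within distance $\rho$, where the radius $\rho$ is the length of the longest edge.
\citet{SBE} proposed to estimate $\rho$ first and the restricted model second.
Their first step applies the $\ell_1$-penalized method of \citet{BM} to a sample of nodes.
It is shown to succeed with $N\gtrsim s\log p$ observations when all non-zero coefficients are at least of order $\sqrt{s\log p/N}$, where $s$ of the $p$ parameters are non-zero.
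Their Remark 5 explains these conditions by the need to recover edges before the radius can be estimated.
It also identifies the cost of an underestimate, namely the $\ell_2$-norm of the coefficients beyond the estimated radius.

Later methods likewise rely on long records.
\citet{GWY} select the bandwidth of a banded process with $k$ components by an information criterion.
They assume that the bandwidth is small relative to $N/\log(k\vee N)$ and that each row has a detectable coefficient on the boundary of the band.
\citet{GMWY} and \citet{LC} prove the consistency of bandwidth and neighborhood selection in related models as $N\to\infty$.

The radius, however, is a single number, and all $k$ components may carry information about it.
We ask how far a large $k$ can compensate for a small $N$.
The obstacle is that every component brings its own unknown coefficients and error variance.
Long edges must be distinguished from the dependence that unknown short edges induce between distant components.

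We show that the answer depends on how the number $n$ of possible neighbors of a component compares with $\log k$.
Our setting is a well-conditioned first-order Gaussian process with independent errors and a known upper bound on the radius. For the lower bounds, the components lie on a regular grid.
If $n=o(\log k)$, three time points yield an estimator that, with high probability, does not exceed $\rho$ and cuts off coefficients of squared $\ell_2$-norm at most $k^{1/2+o(1)}$. The exponent $1/2$ is optimal.
If $n/\log k\to\infty$, the optimal exponent for three time points is $1$, which is also attained by ignoring the data.
The exponent remains $1$ for every record of length $N=k^{o(1)}$ once $n\geq(N\log k)^{80}$.
To our knowledge, neither the transition at $\log k$ nor these lower bounds have been established before.

The closest lower bound is that of \citet{KV}, who studied the estimation of the residual variance in a regression with unknown design covariance and fewer observations than predictors.
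We share with their work the idea of concealing a regression functional by matching low-order moments of a spectrum.
Priors with matching moments go back to \citet{LNS} and \citet{CL}, and the use of Chebyshev polynomials to produce them is classical.
Two difficulties are specific to the present problem.
Pooling over $k$ components forces the number of matched moments to grow with $k$.
Moreover, the design covariance cannot be chosen freely, because it is generated by the observed process from independent errors.
Our upper bound uses the density of the data at a single point.
This is related to irregular identification in short panels \citep{GP}, and we estimate the density by the usual Fourier cut-off for analytic densities \citep{IK}.
The argument uses Gaussianity. Under conditional mean restrictions alone, even the mean of heterogeneous autoregressive coefficients need not be identified from a short panel \citep{Ch,Lee}.

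Section \ref{sec:models} defines the model and the loss, and Section \ref{sec:methods} describes the estimator.
Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:discussion} lists the cases that remain open.
Proofs are collected in the Appendix.

\section{Vector autoregressive processes with spatial structure}
\label{sec:models}

We observe $X(0),\dots,X(N)\in\R^k$, that is, $N\geq1$ transitions of the stationary process
\[
X(t)=A\,X(t-1)+e(t),
\]
where the errors $e(t)$ are independent Gaussian vectors with mean $0$ and covariance matrix $\Sigma=\diag(\sigma_1^2,\dots,\sigma_k^2)$.
Both $A$ and $\Sigma$ are unknown.
A diagonal $\Sigma$ is also the working assumption of \citet{SBE}.

\subsection{Spatial structure}

The components, or nodes, have known positions in $\R^d$, with distances $d(i,j)$.
There is an edge from $j$ to $i$ if $A_{ij}\neq0$.
The radius $\rho$ is the largest length of an edge, with $\rho=0$ if $A=0$.
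We suppose that an upper bound $R\geq\rho$ is given, and write
\[
n=\max_i\,\bigl|\{j: d(i,j)\leq R\}\bigr|.
\]
Coefficients are not assumed to be equal, or even similar, at different locations.

\subsection{The cost of estimating the radius}

A second step that is restricted to distances at most $r$ has squared $\ell_2$-error at least
\[
\norm{\beta^\star_{(r,R]}}_2^2=\sum_{i,j:\;d(i,j)>r}A_{ij}^2 .
\]
This loss can be avoided by reporting $R$, but then nothing has been learned.
We therefore require that the radius not be overestimated.
The \emph{minimax loss} $\Delta_N$ is the infimum of all $x$ for which there is an estimator $\wrho$, based on $X(0),\dots,X(N)$, such that
\begin{equation}
\label{eq:loss}
\Prob\left(\wrho\leq\rho\ \text{ and }\ \norm{\beta^\star_{(\wrho,R]}}_2^2\leq x\right)\geq\frac23
\end{equation}
for every process satisfying Assumption \ref{ass1} below.
On the event in \eqref{eq:loss}, we have $\rho-\delta\leq\wrho\leq\rho$ whenever the edges with lengths in $[\rho-\delta,\rho]$ have squared $\ell_2$-norm greater than $x$.

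\section{Estimating the radius from three time points}
\label{sec:methods}

Node $i$ has no incoming edge longer than $r$ precisely when its residual variance, given the preceding values within distance $r$, equals $\sigma_i^2$.
Neither variance can be estimated consistently from three time points.
It is possible, however, to estimate a positive multiple of the relevant difference with very little bias, and such estimates can be added over nodes.

For $0\leq r\leq R$, let $C_i(r)$ be the vector with entries
\[
X_j(0)\ \text{ for }d(i,j)\leq R,\qquad X_j(1)\ \text{ for }d(i,j)\leq r,\ j\neq i .
\]
Put $\Omega^2=20\,(n+\log(10k))$ and $\Phi=(1+\Omega^2/(2n))^n$.
For a vector $z$ of any dimension $D$, define the kernel
\[
K(z)=(2\pi)^{-D}\int_{\norm{\xi}_2\leq\Omega}\cos(\xi^\top z)\,d\xi .
\]
The estimator is computed in two steps.
\begin{enumerate}
\item For each $r\leq R$ that occurs among the distances $d(i,j)$, including $0$, compute $F(r)=\sum_{i=1}^kF_i(r)$, where
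\begin{equation}
\label{eq:statistic}
F_i(r)=K\bigl(C_i(r),X_i(1)\bigr)\,X_i(2)^2-\tfrac12\,K\bigl(C_i(r)\bigr)\,|X_i(1)| .
\end{equation}
\item Let $\wrho$ be the smallest such $r$ with $F(r)\leq\tau$, or $R$ if there is none. Here
$\tau=c_0\,(\log k)^{3/2}\,\Omega\,\Phi\sqrt{nk}$ and $c_0$ is a sufficiently large absolute constant.
\end{enumerate}
The kernel acts as a Dirac mass at the origin, where the unknown short-range coefficients multiply zeros.
The absolute value and the factor $1/2$ in \eqref{eq:statistic} give both terms the same unknown density factor.

\section{Theoretical properties}
\label{sec:theory}

\emph{Notation.}
We write $\norm{\cdot}$ for the spectral norm and $\TV$ for the total variation distance.
The positive constants $c_0,c_1,\dots$ depend at most on $d$, as does a constant $c$ whose value may change from line to line.
Limits are taken as $k\to\infty$ with $d$ fixed.

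\begin{assumption}
\label{ass1}
The process satisfies $\norm{A}\leq1/2$, $\;1/2\leq\sigma_i^2\leq1$ for all $i$, and $\rho\leq R$.
\end{assumption}

\begin{assumption}
\label{ass2}
The positions form the grid $\{1,\dots,\ell\}^d$, so that $k=\ell^d$, and $R$ is a positive even integer with $2R+1\leq\ell$.
\end{assumption}

Assumption \ref{ass1} ensures that the process is well conditioned and forgets its past at a geometric rate.
It also gives $\Delta_N\leq k/4$, by taking $\wrho=0$.
Assumption \ref{ass2} is used for the lower bounds only.
We begin with the upper bound.

\begin{theorem}
\label{thm:upper}
Suppose that Assumption \ref{ass1} holds, with $k\geq3$ nodes at arbitrary positions.
With probability at least $1-1/k$, the estimator of Section \ref{sec:methods}, which uses only $X(0),X(1),X(2)$, satisfies $\wrho\leq\rho$ and
\[
\norm{\beta^\star_{(\wrho,R]}}_2^2\;\leq\;\sqrt{k}\,(\log k)^2\left\{c_1\left(1+\frac{\log k}{n}\right)\right\}^n .
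\]
\end{theorem}

\begin{remark}
\emph{Comparison with edge recovery.}
If $n=o(\log k)$, the bound is $k^{1/2+o(1)}$.
Suppose that $m$ edges with lengths in $[\rho-\delta,\rho]$ have coefficients of size at least $b$.
Then $mb^2\geq k^{1/2+\epsilon}$ for a fixed $\epsilon>0$ implies $\Prob(\rho-\delta\leq\wrho\leq\rho)\to1$.
This allows $b$ to be as small as $k^{-1/4+\epsilon}$ when $m$ is of order $k$, although three time points cannot determine consistently whether any given edge is present.
Unlike the first step of \citet{SBE}, the estimator uses the bound $R$.
If the nodes lie on a grid and $\rho$ is bounded but unknown, it suffices to let $R$ grow slowly.
\end{remark}

A standard second-moment argument \citep{IS} shows that the factor $\sqrt k$ is necessary.

\begin{proposition}
\label{prop:root}
Under Assumption \ref{ass2}, $\Delta_N\geq c_2\sqrt{k}/N$ for all $N\geq1$.
\end{proposition}

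The last factor in Theorem \ref{thm:upper} becomes a power of $k$ when $n$ is of order $\log k$.
Our main result shows that every estimator deteriorates at this scale.

\begin{theorem}
\label{thm:three}
For each $\gamma\geq c_3$ there is $k_0(\gamma,d)$ such that, if Assumption \ref{ass2} holds, $k\geq k_0(\gamma,d)$, and $n\geq\gamma\log k$, then
\[
\Delta_2\;\geq\;k^{\,1-c_4/\log\gamma}.
\]
The bound holds even if it is known that $\Sigma=I$ and that $A$ is symmetric.
\end{theorem}

\begin{remark}
\label{rem:four}
\emph{Longer records require a different example.}
Let $\Gamma(j)=\Cov(X(j),X(0))$.
If $\Sigma=I$ and $A$ is symmetric, then $A=\Gamma(1)-\Gamma(3)$.
A fourth time point thus makes $A$ a linear function of the covariances of the data.
More generally, independent errors make past innovations available as instruments.
The example behind the next theorem disables these instruments by concealing the error variances.
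\end{remark}

\begin{theorem}
\label{thm:long}
If Assumption \ref{ass2} holds, $k\geq c_5$, $N\geq1$, and $n\geq(N\log k)^{80}$, then
\[
\Delta_N\;\geq\;\frac{k}{(N\log k)^{80}}\,\exp\left(-\frac{c_6\log k}{\log\log k}\right).
\]
\end{theorem}

We have not tried to optimize the exponent $80$.
Since $\Delta_N$ is non-increasing in $N$ and at most $k/4$, the bounds combine as follows.

\begin{corollary}
\label{cor}
Suppose that Assumption \ref{ass2} holds and $2\leq N=k^{o(1)}$. Then
\[
\Delta_N=
\begin{cases}
k^{1/2+o(1)} & \text{if } n/\log k\to0,\\
k^{1-o(1)} & \text{if } n/\log k\to\infty \text{ and } N=2,\\
k^{1-o(1)} & \text{if } n\geq(N\log k)^{80}.
\end{cases}
\]
\end{corollary}

\begin{remark}
\emph{The source of the difficulty.}
The proofs of Theorems \ref{thm:three} and \ref{thm:long} each construct two distributions over processes.
Under the first, the radius is at most $0.7R$.
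Under the second, it equals $R$, and the edges of length $R$ have at least the stated squared norm.
The resulting laws of the data are at total variation distance $O(k^{-1/2})$.
Hence both theorems remain valid if $\wrho\leq\rho$ in \eqref{eq:loss} is relaxed to $\wrho\leq1.4\,\rho$.
The pairs that may carry long edges are fixed in advance, and all nodes are observed.
No sampling design for the first step, and no amount of computing time, can therefore overcome the bounds.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Recovering edges is not necessary for estimating the radius.
In the model considered here, a large network can replace a long record when neighborhoods have $o(\log k)$ nodes, and with three time points the scale $\log k$ cannot be improved.
The estimator serves to locate this boundary. Its constants are exponential in $n$, and we do not propose it for data analysis.

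Several cases remain open.
We have not determined the exponent when $n$ is a fixed multiple of $\log k$, nor whether two time points suffice for small neighborhoods.
For fixed $N\geq3$, our results place the transition between $\log k$ and a power of $\log k$.
In the examples behind Theorems \ref{thm:three} and \ref{thm:long}, some nodes have more than $N$ incoming edges, so the results do not settle the case of large neighborhoods with bounded in-degree.
Finally, the upper bound does not cover correlated errors or higher-order processes.

\appendix

\section{Proofs}

Appendix \ref{app:upper} contains the proof of the upper bound.
Appendices \ref{app:root}--\ref{app:long} contain the proofs of the three lower bounds.

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

For $|z|=1$, the eigenvalues of $(I-zA)^{-1}\Sigma(I-\bar zA^\top)^{-1}$ lie in $[2/9,4]$.
Hence the covariance matrix of any finite set of distinct variables $X_j(t)$ has eigenvalues in $[1/5,5]$.
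The same is true conditional on any disjoint finite set of such variables.
The two lemmas below control the mean and the fluctuations of $F(r)$.

\begin{lemma}
\label{lem:mean}
There are numbers $\mu(r)$ such that $|\E F(r)-\mu(r)|\leq1$, $\mu(\rho)=0$, and
\[
\mu(r)\geq\tfrac12\,(10\pi)^{-n}\,\norm{\beta^\star_{(r,R]}}_2^2 .
\]
\end{lemma}

\begin{proof}
Let $Z$ consist of $D\leq2n$ distinct variables $X_j(t)$, with density $f_Z$.
Let $y$ be a further such variable, and let $g(y)$ be $y^2$ or $|y|$.
The function $\psi(\xi)=\E[e^{\mathrm{i}\xi^\top Z}g(y)]$ is the Fourier transform of the continuous function $z\mapsto f_Z(z)\,\E[g(y)\mid Z=z]$.
Conditioning on $y$ gives $|\psi(\xi)|\leq5\exp(-\norm{\xi}_2^2/10)$.
By Fourier inversion,
\begin{equation}
\label{eq:bias}
\bigl|\E[K(Z)g(y)]-f_Z(0)\,\E[g(y)\mid Z=0]\bigr|
\leq5\,(2\pi)^{-D}(20\pi)^{D/2}e^{-\Omega^2/20}\leq\frac1{2k}.
\end{equation}

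Fix $i$ and write $C=C_i(r)$.
The vector $C$ contains all parents of $X_i(1)$, and it is independent of $e_i(1)$ because $\Sigma$ is diagonal.
Given $C=0$, the variable $X_i(1)$ is therefore $N(0,\sigma_i^2)$.
The density of $(C,X_i(1))$ at the origin is thus $w_i=f_C(0)/(\sqrt{2\pi}\,\sigma_i)$, and
\[
\tfrac12\,f_C(0)\,\E\bigl[|X_i(1)|\bigm|C=0\bigr]=w_i\,\sigma_i^2 .
\]
The eigenvalue bounds give $w_i\geq(10\pi)^{-n}$.
By \eqref{eq:bias}, $\E F_i(r)$ is within $1/k$ of
\[
\mu_i(r)=w_i\left\{\Var\bigl(X_i(2)\mid C,X_i(1)\bigr)-\sigma_i^2\right\}.
\]
If $r=\rho$, we condition on all parents of $X_i(2)$, so $\mu_i(\rho)=0$.
In general, write
\[
X_i(2)=e_i(2)+\sum_{j:\,d(i,j)>r}A_{ij}\,e_j(1)+X',
\]
where $X'$ is a function of $X(0)$ and the errors $e_j(1)$ with $d(i,j)\leq r$.
The displayed errors are independent of $(C,X_i(1),X')$.
Hence $\mu_i(r)\geq w_i\sum_{j:\,d(i,j)>r}A_{ij}^2\sigma_j^2$.
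Take $\mu(r)=\sum_i\mu_i(r)$.
\end{proof}

\begin{lemma}
\label{lem:dev}
If $c_0$ is large enough, then $\Prob(|F(r)-\E F(r)|>\tau-1)\leq k^{-3}$ for every $r$.
\end{lemma}

\begin{proof}
A ball of radius $\Omega$ in $\R^D$ has volume at most $(2\pi e\,\Omega^2/D)^{D/2}$.
For $1\leq D\leq2n$, it follows that $|K|\leq(1+\Omega^2/D)^{D/2}\leq\Phi$ and $\norm{\nabla K}_2\leq\Omega\,\Phi$.
Thus, almost everywhere,
\[
\norm{\nabla F_i(r)}_2\leq c\,\Omega\,\Phi\,\bigl(1+|X_i(1)|+X_i(2)^2\bigr),
\]
and the right-hand side has $L^q$-norm at most $c\,\Omega\,\Phi\,q$ for $q\geq2$.
Each variable $X_j(t)$ occurs in at most $n$ of the $F_i(r)$, so $\norm{\nabla F(r)}_2^2\leq n\sum_i\norm{\nabla F_i(r)}_2^2$.

The Maurey--Pisier inequality \citep{Pi} states that a locally Lipschitz, integrable function $f$ of a standard Gaussian vector satisfies
$\norm{f-\E f}_{L^q}\leq c\sqrt q\,\bigl\lVert\norm{\nabla f}_2\bigr\rVert_{L^q}$ for $q\geq2$.
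The data have covariance matrix at most $5I$.
Using the triangle inequality in $L^{q/2}$, we obtain
\[
\norm{F(r)-\E F(r)}_{L^q}\leq c\,q^{3/2}\,\Omega\,\Phi\sqrt{nk}.
\]
Apply Markov's inequality with $q=3\log k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
There are at most $k^2$ candidate values of $r$, and $\rho$ is one of them.
With probability at least $1-1/k$, all of them satisfy $|F(r)-\mu(r)|\leq\tau$.
On this event $F(\rho)\leq\tau$, so $\wrho\leq\rho$ and $\mu(\wrho)\leq2\tau$.
Lemma \ref{lem:mean} gives $\norm{\beta^\star_{(\wrho,R]}}_2^2\leq4\,(10\pi)^n\tau$.
The claim follows from $\Omega\leq c\sqrt{n\log k}$, $\;\Phi\leq\{c\,(1+\log k/n)\}^n$, and $n\leq2^n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:root}}
\label{app:root}

The next two lemmas are used in all three lower bounds.
A \emph{cell of size $\nu$} consists of two nodes $W$ and $Y$ at distance $R$ together with $\nu$ \emph{central} nodes, such that all other distances within the cell are at most $0.7R$.

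\begin{lemma}
\label{lem:cells}
Under Assumption \ref{ass2}, for every integer $1\leq\nu\leq\max(1,c_7n)$, the grid contains at least $c_8k/\nu$ disjoint cells of size $\nu$.
\end{lemma}

\begin{proof}
The grid contains at least $k/(4R+2)^d$ disjoint cubes with $2R+1$ nodes per side.
Let $\mathcal B$ be the set of integer vectors of length at most $R/10$.
Then $|\mathcal B|\geq cR^d$, and $|\mathcal B|\geq\max(1,c_7n)$ for a suitable $c_7$.
Put $v=(R/2,0,\dots,0)$.
In a cube with center $o$, the sets $o-v+\mathcal B$, $\;o+\mathcal B$, and $o+v+\mathcal B$ are disjoint.
Take the nodes $W$ from the first set, put $Y=W+2v$, and take the central nodes from the second set.
This gives $\lfloor|\mathcal B|/\nu\rfloor\geq|\mathcal B|/(2\nu)$ disjoint cells per cube.
\end{proof}

\begin{lemma}
\label{lem:reduction}
Let $\pi_0$ and $\pi_1$ be priors on processes satisfying Assumption \ref{ass1}.
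Suppose that $\rho\leq0.7R$ under $\pi_0$, and that the edges of length $R$ have squared $\ell_2$-norm at least $x>0$ under $\pi_1$.
If the two marginal laws of $X(0),\dots,X(N)$ are at total variation distance less than $1/3$, then $\Delta_N\geq x$.
\end{lemma}

\begin{proof}
Suppose that $\wrho$ satisfies \eqref{eq:loss} at a level smaller than $x$.
Then the event $\wrho<R$ has probability at least $2/3$ under $\pi_0$ and at most $1/3$ under $\pi_1$, a contradiction.
\end{proof}

In all examples below there are no edges between cells, and unused nodes are independent white noise with variance $1$.

\begin{proof}[Proof of Proposition \ref{prop:root}]
Take $m\geq c_8k$ cells of size $1$.
Under $\pi_0$, let $A=0$ and $\Sigma=I$.
Under $\pi_1$, choose a uniformly random set $\mathcal J$ of $m_0=\lfloor\sqrt m\rfloor$ cells.
In these cells, put $A_{YW}=b$ and $\sigma_Y^2=1-b^2$, where $b^2=1/(4N)$.
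The likelihood ratio of one such cell has second moment $(1-b^2)^{-N}\leq4/3$ under $\pi_0$.
With $\mathcal J'$ an independent copy of $\mathcal J$, the $\chi^2$-divergence satisfies
\[
1+\chi^2\leq\E\,(4/3)^{|\mathcal J\cap\mathcal J'|}\leq\sum_{j=0}^{m_0}\binom{m_0}{j}\left(\frac{m_0}{3m}\right)^j\leq e^{1/3}.
\]
Thus $\TV\leq\frac12(e^{1/3}-1)^{1/2}<1/3$, and Lemma \ref{lem:reduction} gives $\Delta_N\geq m_0/(4N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}
\label{app:three}

We first bound the distance between Gaussian mixtures with matching moments.

\begin{lemma}
\label{lem:mixture}
For $h=0,1$, let $\mathbb Q_h$ be the mixture of $N(0,I+M)$ over a prior on symmetric matrices $M$ with $\norm M\leq1/2$.
Suppose that all polynomials of degree less than $q$ in the entries of $M$ have the same mean under both priors.
For independent draws $M,M'$ from prior $h$, let $\kappa>0$ and $0\leq\eta\leq1/4$ be random variables such that $|\tr\{(MM')^j\}|\leq\kappa\,\eta^j$ for all $j\geq1$.
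Then
\[
\TV(\mathbb Q_0,\mathbb Q_1)^2\leq\max_{h=0,1}\E_h\left[e^{\kappa\eta}\min\left\{1,\bigl(4\eta\,(1+\kappa/q)\bigr)^q\right\}\right].
\]
\end{lemma}

\begin{proof}
Let $L_M$ be the density of $N(0,I+M)$ with respect to $N(0,I)$, and expand it in Hermite polynomials in $L^2(N(0,I))$.
The generating function of its Hermite coefficients is $\exp(\xi^\top M\xi/2)$.
Hence the components of odd degree vanish, and the component $L_{M,j}$ of degree $2j$ is a homogeneous polynomial of degree $j$ in $M$.
The components with $j<q$ have the same mean under both priors.
By the Cauchy--Schwarz and triangle inequalities,
\[
\TV(\mathbb Q_0,\mathbb Q_1)^2\leq\max_h\sum_{j\geq q}\norm{\E_hL_{M,j}}_{L^2}^2=\max_h\sum_{j\geq q}\E_h\langle L_{M,j},L_{M',j}\rangle .
\]
A Gaussian integral gives, for $0\leq z\leq1$,
\[
\sum_{j\geq0}z^j\langle L_{M,j},L_{M',j}\rangle=\langle L_{zM},L_{M'}\rangle=\det(I-zMM')^{-1/2}
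=\exp\Bigl(\sum_{j\geq1}\frac{z^j\tr\{(MM')^j\}}{2j}\Bigr).
\]
The coefficients of this series are bounded in absolute value by those of $(1-z\eta)^{-\kappa/2}$.
The latter sum to $(1-\eta)^{-\kappa/2}\leq e^{\kappa\eta}$.
By Taylor's theorem, their sum over $j\geq q$ is also at most
\[
\frac{(\kappa+q)^q}{q!}\,\eta^q\,(1-\eta)^{-\kappa/2-q}\leq e^{\kappa\eta}\bigl(4\eta\,(1+\kappa/q)\bigr)^q,
\]
where we used $q!\geq(q/e)^q$ and $4e/3\leq4$.
\end{proof}

We bound the traces in Lemma \ref{lem:mixture} as follows.
Write $M$ as a sum of matrices, called \emph{letters}, whose norms add up to at most $1/2$.
Assign to each letter a \emph{left end} and a \emph{right end}, which are subspaces containing its column space and its row space, respectively.
Expand $\tr\{(MM')^j\}$ into traces of cyclic words of $2j$ letters, taken alternately from $M$ and $M'$.
At each of the $2j$ \emph{junctions} of a word, the right end of a letter meets the left end of the next.
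The \emph{overlap} of the junction is the norm of the product of the orthogonal projections onto these two subspaces.
Inserting the projections into the word shows that
\begin{equation}
\label{eq:word}
|\tr(\text{word})|\leq(\text{smallest rank of a letter})\times\prod\text{norms of letters}\times\prod\text{overlaps}.
\end{equation}
The products of the norms add up to at most $4^{-j}$ over all words.
The overlaps are controlled by a standard estimate.

\begin{lemma}
\label{lem:overlap}
Let $U,U'$ be independent, uniformly distributed $\nu\times m$ matrices with orthonormal columns. Then
$\Prob(\norm{U^\top U'}>x)\leq2\cdot81^m\exp(-\nu x^2/8)$ for all $x>0$.
\end{lemma}

\begin{proof}
The unit sphere of $\R^m$ has a $1/4$-net with at most $9^m$ points, and $\norm{U^\top U'}$ is at most twice the maximum of $|(Ua)^\top U'a'|$ over points $a,a'$ of the net.
The inner product of two independent uniform unit vectors in $\R^\nu$ exceeds $x/2$ in absolute value with probability at most $2\exp(-\nu x^2/8)$.
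A union bound completes the proof.
\end{proof}

Next we construct two spectra.
Let $q\geq2$ and $Q=2q+1$, let $T_Q$ be the Chebyshev polynomial of degree $Q$, and put
\[
P_h(\lambda)=T_Q(20\lambda)+\frac h2\,(1-\lambda^2)^q,\qquad h=0,1.
\]

\begin{lemma}
\label{lem:roots}
The polynomial $P_h$ has $Q$ roots in $(-1/20,1/20)$, and their sum has absolute value $h\,40^{-Q}$.
If the roots $\lambda_a$ are listed in uniformly random order, then the mean of any polynomial of degree less than $q$ in the variables $x_a=1/(1-\lambda_a)$ and $y_a=1/(1+\lambda_a)$ does not depend on $h$.
\end{lemma}

\begin{proof}
The function $T_Q(20\lambda)$ alternates between $1$ and $-1$ at $Q+1$ points of $[-1/20,1/20]$, where the perturbation is at most $1/2$.
This locates the roots.
The coefficients of $\lambda^Q$ and $\lambda^{Q-1}$ in $P_h$ are $40^Q/2$ and $(-1)^qh/2$, which gives their sum.

The derivatives of $P_0$ and $P_1$ of orders $0,\dots,q-1$ agree at $\lambda=\pm1$, and hence so do those of $\log|P_0|$ and $\log|P_1|$.
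Therefore $\sum_ax_a^j$ and $\sum_ay_a^j$ do not depend on $h$ for $j<q$.
Since $x_ay_a=(x_a+y_a)/2$, the same holds for $\sum_ax_a^iy_a^j$ whenever $i+j<q$.
The mean of a monomial under a random order is an average over tuples of distinct indices.
If its degree is less than $q$, inclusion--exclusion expresses this average as a fixed polynomial in the sums just considered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Put $q=\lceil24\log k/\log\gamma\rceil$ and $\nu=\lfloor c_7\gamma\log k\rfloor$.
If $c_3$ and $k_0$ are large enough, then $2\leq q\leq\log k$ and $\nu\geq4q$.
Take the cells of size $\nu$ from Lemma \ref{lem:cells}, and draw their parameters independently as follows.

\medskip
\emph{The priors.}
Under $\pi_h$, let $\lambda_1,\dots,\lambda_Q$ be the roots of $P_0$, and let $\lambda_{Q+1},\dots,\lambda_{2Q}$ be the roots of $P_h$ in random order.
Fix an orthogonal $2Q\times2Q$ matrix $V$ whose first two rows are $(\mathbf 1_Q^\top,\mathbf 1_Q^\top)/\sqrt{2Q}$ and $(\mathbf 1_Q^\top,-\mathbf 1_Q^\top)/\sqrt{2Q}$.
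Independently, draw a uniform $\nu\times4q$ matrix $U$ with orthonormal columns, and put $J=\diag(I_2,U)\,V$, so that $J^\top J=I$.
With $W$ and $Y$ as the first two nodes of the cell, set
\[
A=J\diag(\lambda_1,\dots,\lambda_{2Q})\,J^\top,\qquad\Sigma=I.
\]
Assumption \ref{ass1} holds, and Lemma \ref{lem:roots} gives
\begin{equation}
\label{eq:edge}
|A_{YW}|=\frac1{2Q}\,\Bigl|\sum_{a\leq Q}\lambda_a-\sum_{a>Q}\lambda_a\Bigr|=\frac{h\,40^{-Q}}{2Q}.
\end{equation}
In particular, $\rho\leq0.7R$ under $\pi_0$.

\medskip
\emph{Matching moments.}
The autocovariances of the cell are $\Gamma(j)=A^j(I-A^2)^{-1}$. Thus
\[
\Gamma(0)-I=\Gamma(2)=J\diag\Bigl(\frac{x_a+y_a}2-1\Bigr)J^\top,\qquad
\Gamma(1)=J\diag\Bigl(\frac{x_a-y_a}2\Bigr)J^\top .
\]
These matrices have norms at most $1/399$ and $20/399$, respectively.
Hence the covariance matrix of the cell at times $0,1,2$ differs from the identity by at most $41/399<1/8$ in norm.

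Call the six coordinates belonging to $W$ and $Y$ \emph{visible}.
Their covariance matrix depends only on the sums of the $x_a$ and of the $y_a$ over $a\leq Q$ and over $a>Q$.
By Lemma \ref{lem:roots}, it is the same non-random matrix under both priors.
Multiply the visible coordinates by its inverse square root, which leaves total variation distances unchanged.
The covariance matrix becomes $I+M$, where
\[
M=G+G^\top+H,\qquad2\norm G+\norm H\leq1/2 .
\]
Here $G$ is the block with visible rows and central columns, and $H$ is the central block.
Given $U$, the matrix $M$ is an affine function of the $x_a$ and $y_a$, with coefficients that do not depend on $h$.
Lemma \ref{lem:roots} therefore verifies the moment condition of Lemma \ref{lem:mixture}.

\medskip
\emph{Traces.}
Call the column space of $I_3\otimes U$ \emph{latent}.
The ends of $G$ are (visible, latent), and both ends of $H$ are latent.
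A junction between a visible and a latent end has overlap $0$.
A junction between two latent ends has overlap $\epsilon=\norm{U^\top U'}\leq1$.
Every letter has a latent end, so a word with non-zero trace has at least $j$ junctions of the latter kind.
All letters have rank at most $12q$.
By \eqref{eq:word}, we may take $\kappa=12q$ and $\eta=\epsilon/4$.

\medskip
\emph{Conclusion.}
By Lemmas \ref{lem:mixture} and \ref{lem:overlap}, the two laws of one cell satisfy
\[
\TV^2\leq300^q\,\E\,\epsilon^q\leq300^q\left\{\gamma^{-q/4}+2\cdot81^{4q}\exp\Bigl(-\frac{\nu}{8\sqrt\gamma}\Bigr)\right\}.
\]
If $\gamma\geq300^8$, the first term contributes at most $\gamma^{-q/8}\leq k^{-3}$.
Since $q\leq\log k$ and $\nu\geq c_7\gamma\log k/2$, the second contributes at most $k^{-3}$ when $c_3$ is large enough.
There are at most $k$ independent cells, so the two laws of all data are at distance at most $\sqrt{2/k}$.
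Lemma \ref{lem:reduction} and \eqref{eq:edge} give
\[
\Delta_2\geq\frac{c_8k}{\nu}\cdot\frac{40^{-2Q}}{4Q^2}\geq k^{\,1-c_4/\log\gamma}
\]
for $k\geq k_0(\gamma,d)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}
\label{app:long}

The following lemma prescribes a signed sum of reciprocal variances without changing any moment of low order.
For an integer $q\geq1$, put $\zeta=1600^{-q}/2$.
Let $v_a=1$ for $1\leq a\leq q$ and $v_a=-1$ for $q<a\leq2q$.

\begin{lemma}
\label{lem:shares}
For each $S\in[-\zeta,\zeta]$ there is a law $\mathcal L_S$ on vectors $\alpha\in[-1/20,1/20]^{2q}$ under which
\[
\sum_{a=1}^{2q}\frac{v_a}{1-\alpha_a^2}=S\quad\text{almost surely},
\]
and whose mixed moments of total degree less than $2q$ do not depend on $S$.
\end{lemma}

\begin{proof}
Let $P(x)=T_q(800x-1)$.
For $|z|\leq1$, the polynomial $P-z$ has $q$ roots in $[0,1/400]$, counted with multiplicity.
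Their elementary symmetric polynomials of degree less than $q$ do not depend on $z$.
Let $x_1,\dots,x_q$ be these roots in uniformly random order, and let $x_{q+1},\dots,x_{2q}$ be the roots of $P$.
Put $\alpha_a=\pm\sqrt{x_a}$, with independent fair signs.
A moment of $\alpha$ of degree less than $2q$ either vanishes or is a moment of $x$ of degree less than $q$.
The latter is a symmetric polynomial of degree less than $q$ in the roots of $P-z$, so it does not depend on $z$.

The signed sum equals
\[
\frac{P'(1)}{P(1)-z}-\frac{P'(1)}{P(1)}=\frac{P'(1)}{P(1)}\cdot\frac{z}{P(1)-z}.
\]
It is continuous and increasing in $z\in[-1,1]$.
Since $P'(1)/P(1)\geq1$ and $1<P(1)\leq1600^q$, its range contains $[-\zeta,\zeta]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Put
\[
\Lambda=N\log k,\quad q=\Bigl\lceil\frac{3\log k}{\log\log k}\Bigr\rceil,\quad\nu=\lceil\Lambda^{19}\rceil,\quad\omega=\frac1{200q},\quad g=\frac{\omega^2\zeta}2 .
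\]
Statements for large $k$ hold uniformly in $N\geq1$.
We first construct a small system of equations whose covariances conceal the edge $W\to Y$.
We then embed it in a process with independent errors.

\medskip
\emph{The small system.}
The indices $a$ and $i$ range over $\{1,\dots,2q\}$.
Under $\pi_h$, draw $(\alpha_a)_a$ from $\mathcal L_{h\zeta}$ and put
\[
\theta_a=1-\alpha_a^2,\qquad\sigma_W^2=1-\sum_a\frac{\omega^2}{\theta_a},\qquad b=-\frac{h\,\omega g\zeta}{\sigma_W^2},\qquad S_a=\frac{gv_a-b\,\omega}{\omega^2\theta_a}.
\]
Both $\theta_a$ and $\sigma_W^2$ lie in $[0.99,1]$, so $|b|\leq g$ and $|S_a|\leq\zeta$.
Given these values, draw $(\alpha_{ai})_i$ from $\mathcal L_{S_a}$, independently for each $a$, and put $\theta_{ai}=1-\alpha_{ai}^2$.
The joint moments of all the $\alpha$'s of total degree less than $2q$ do not depend on $h$.
To see this, apply Lemma \ref{lem:shares} first to each vector $(\alpha_{ai})_i$, conditional on $(\alpha_a)_a$, and then to $(\alpha_a)_a$.

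With independent standard Gaussian variables $\xi$, define
\begin{equation}
\label{eq:core}
\begin{aligned}
z_a&=\sqrt{\theta_a}\,\xi_a, & W&=\sum_a\frac{\omega}{\theta_a}\,z_a+\sigma_W\xi_W,\\
z_{ai}&=\omega z_a+\sqrt{\theta_{ai}}\,\xi_{ai},\qquad & Y&=\sum_{a,i}\frac{\omega v_i}{\theta_{ai}}\,z_{ai}+b\,W+\sigma_Y\xi_Y,
\end{aligned}
\end{equation}
where $\sigma_Y$ is chosen so that $\Var Y=1$.
The squares of the regression coefficients in \eqref{eq:core} add up to at most $10q^2\omega^2/0.99^2+b^2\leq1/50^2$.
Consequently $\sigma_Y^2\in[0.99,1]$, and the covariance matrix of the system has eigenvalues in $[0.99/1.02^2,\,1/0.98^2]\subset[0.95,1.05]$.

The covariances among the $z$'s are affine functions of the $\theta$'s.
The remaining covariances are constants that do not depend on $h$. Indeed, $\Var W=\Var Y=1$ and
\begin{gather*}
\Cov(W,z_a)=\omega,\qquad\Cov(W,z_{ai})=\omega^2,\\
\Cov(Y,z_a)=\omega^2\theta_aS_a+b\,\omega=gv_a,\qquad\Cov(Y,z_{ai})=\omega gv_a+\omega v_i,\\
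\Cov(Y,W)=\omega g\sum_a\frac{v_a}{\theta_a}+b\,\sigma_W^2=0 .
\end{gather*}

\medskip
\emph{The embedding.}
Let $\mathcal I$ be the set of all indices $a$ and $ai$, so that $|\mathcal I|\leq6q^2$.
To each $\iota\in\mathcal I$ assign a block $Z_\iota$ of $\nu$ central nodes and a block $E_\iota$ of $\nu^4$ central nodes.
For large $k$, the size of the cell is at most $\Lambda^{78}\leq c_7n$.
Lemma \ref{lem:cells} provides at least $k/\Lambda^{80}$ such cells, whose parameters we draw independently.

For each $\iota$, draw a uniform unit vector $u_\iota\in\R^\nu$ and a uniform $\nu^4\times\nu$ matrix $O_\iota$ with orthonormal columns, independently of each other and of the $\alpha$'s.
Put $B_\iota=\alpha_\iota(I-u_\iota u_\iota^\top)\,O_\iota^\top$.
The blocks $E_\iota$ are white noise with covariance matrix $I$, and
\begin{align*}
Z_a(t)&=B_aE_a(t-1)+e_a(t),\\
Z_{ai}(t)&=B_{ai}E_{ai}(t-1)+\omega\,u_{ai}u_a^\top Z_a(t-1)+e_{ai}(t),\\
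W(t)&=\sum_a\frac\omega{\theta_a}\,u_a^\top Z_a(t-1)+e_W(t),\\
Y(t)&=\sum_{a,i}\frac{\omega v_i}{\theta_{ai}}\,u_{ai}^\top Z_{ai}(t-1)+b\,W(t-1)+e_Y(t).
\end{align*}
The errors are independent, with covariance matrices $\theta_aI$, $\theta_{ai}I$, $\sigma_W^2$, and $\sigma_Y^2$.
The transition matrix has norm at most $1/20+1/50$, so Assumption \ref{ass1} holds.
Under $\pi_0$, we have $b=0$ and $\rho\leq0.7R$.
Under $\pi_1$,
\begin{equation}
\label{eq:edge2}
|A_{YW}|=|b|\geq\omega^3\zeta^2/2\geq e^{-cq}.
\end{equation}

\medskip
\emph{Matching moments.}
Given the parameters, the vectors
\[
D_t=\bigl(E_a(t),\;Z_a(t+1),\;E_{ai}(t+1),\;Z_{ai}(t+2),\;W(t+2),\;Y(t+3)\bigr)_{a,i}
\]
are independent and identically distributed, because they depend on disjoint sets of errors.
The observations of the cell form a subvector of $(D_{-3},\dots,D_N)$.
It suffices to compare the two laws of these $N+4$ vectors.

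Within $D_t$, the variables $z_\iota=u_\iota^\top Z_\iota$, $W$, and $Y$ satisfy \eqref{eq:core}.
They are independent of all $E_\iota$ and all $(I-u_\iota u_\iota^\top)Z_\iota$.
Because $\alpha_\iota^2+\theta_\iota=1$, the latter vector has covariance matrix $I-u_\iota u_\iota^\top$.
Also, $\Cov(Z_\iota,E_\iota)=B_\iota$.
Hence $D_t$ has covariance matrix $I+M$ with
\[
M=G+G^\top+H+B+B^\top .
\]
Here $G$ contains the covariances of $(W,Y)$ with the $z$'s, and $H$ is the covariance matrix of the $z$'s minus the identity, both embedded along the vectors $u_\iota$.
The matrix $B$ consists of the blocks $B_\iota$.
Each of the five letters has norm at most $1/20$.
Given the $u_\iota$ and $O_\iota$, the entries of $M$ are polynomials of degree at most $2$ in the $\alpha$'s, with coefficients that do not depend on $h$.
Thus $I_{N+4}\otimes M$ satisfies the moment condition of Lemma \ref{lem:mixture}.

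\medskip
\emph{Traces.}
Let $\mathcal V$ be the coordinate space of $(W,Y)$ and $\mathcal Z$ that of the blocks $Z_\iota$.
Let $\mathcal U\subset\mathcal Z$ be the span of the $u_\iota$.
Let $\mathcal O$ be the span of the columns of the $O_\iota$, within the coordinates of the blocks $E_\iota$.
The ends of $G$, $H$, and $B$ are $(\mathcal V,\mathcal U)$, $(\mathcal U,\mathcal U)$, and $(\mathcal Z,\mathcal O)$.
Call a junction \emph{small} if it joins two ends of type $\mathcal U$ or two ends of type $\mathcal O$.
The overlaps of small junctions are
\[
\epsilon_U=\max_\iota|u_\iota^\top u_\iota'|\qquad\text{and}\qquad\epsilon_O=\max_\iota\norm{O_\iota^\top O_\iota'} .
\]
In a word with non-zero trace, every other junction joins $\mathcal V$ with $\mathcal V$, $\mathcal Z$ with $\mathcal Z$, or $\mathcal Z$ with $\mathcal U$.

In such a word, extended periodically, any four consecutive junctions include a small one.
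Otherwise, none of the three letters between them has an end of type $\mathcal O$, so all three belong to $\{G,G^\top,H\}$.
The two inner junctions then join $\mathcal V$ with $\mathcal V$.
This is impossible, because no letter has two ends of type $\mathcal V$.
A word of $2j$ letters with non-zero trace therefore has at least $j/2$ small junctions.

The letters $G$ and $H$ have rank at most $6q^2$.
The letter $B$ has rank at most $6q^2\nu$, and a word with non-zero trace that contains $B$ or $B^\top$ has a junction with overlap $\epsilon_O$.
For large $k$, we have $6q^2(N+4)\leq\Lambda^2$.
Put $\epsilon=\Lambda^{-8}$.
By \eqref{eq:word},
\[
(N+4)\,\bigl|\tr\{(MM')^j\}\bigr|\leq
\begin{cases}
\nu\Lambda^2\,4^{-j}&\text{always},\\
\Lambda^2\,4^{-j}&\text{if }\epsilon_O\leq\epsilon/\nu,\\
\Lambda^2\,(\Lambda^{-4}/4)^j&\text{if }\epsilon_O\leq\epsilon/\nu\text{ and }\epsilon_U\leq\epsilon.
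\end{cases}
\]

\medskip
\emph{Conclusion.}
By Lemma \ref{lem:mixture}, the two laws of one cell satisfy
\[
\TV^2\leq e^{\nu\Lambda^2}\,\Prob(\epsilon_O>\epsilon/\nu)+e^{\Lambda^2}\,\Prob(\epsilon_U>\epsilon)+e\,(2\Lambda^{-2})^q .
\]
Since $\nu\epsilon^2\geq\Lambda^3$, Lemma \ref{lem:overlap} and a union bound over $\mathcal I$ bound the first two terms by
\[
12q^2\exp\{\nu\,(5+\Lambda^2-\Lambda^3/8)\}\qquad\text{and}\qquad12q^2\exp(5+\Lambda^2-\Lambda^3/8).
\]
Both are at most $k^{-3}$ for large $k$.
The third term is at most $e\,(\log k)^{-q}\leq e\,k^{-3}$.
Summing the distances over at most $k$ independent cells, the two laws of all data are at distance at most $\sqrt{5/k}$.
Lemma \ref{lem:reduction} and \eqref{eq:edge2} yield $\Delta_N\geq k\,\Lambda^{-80}e^{-cq}$, which is the claim.
\end{proof}

\end{document}
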